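# SELF-TRUNCATING COSIMLA: SIMULATING MARKOV CHAINS AND EVALUATING POLICIES AT A COST SET BY THE RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation pays for every step of a Markov chain, and numerical linear algebra pays for every state. We show that a combination of the two needs to pay only for the distinct states that a trajectory visits. Consider any killed chain on a countable state space with rows of bounded length. If its trajectory visits $R$ distinct states, our algorithm samples the sequence of first visits and the final transition in $R^{3/2+\alpha}$ operations, for any fixed $\alpha>0$, up to factors polylogarithmic in the horizon and the inverse total variation error. It needs no reversibility, mixing condition or truncation set. The exponent $3/2$ is optimal among schemes that advance by stored exit distributions. We apply the result to Q-function evaluation and to local policy iteration in infinite state spaces.

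## 1 INTRODUCTION

Policy iteration solves a Markov decision process (MDP) by evaluating a sequence of policies. Each evaluation is the expected cumulative reward of a Markov chain that is killed with probability $1-\gamma$ per step, where $\gamma$ is the discount factor. A linear solver is insensitive to the horizon $1/(1-\gamma)$, but it must process the whole state space. Simulation is insensitive to the size of the state space, but it must generate every step.

COSIMLA (Zheng et al. 2022; Glynn and Zheng 2023) applies linear algebra on a finite truncation set and simulates the paths that leave it. Tang et al. (2024) use it within policy iteration. In their method the user supplies the truncation set, and the simulation cost remains polynomial in the horizon. A fixed set cannot always remove this dependence. Take an infinite binary tree, and replace each node by two states between which the chain alternates about $T$ times before moving to a random child. With horizon $kT$, a set that retains the chain with probability $1/2$ has $2^{\Omega(k)}$ states, and a simulated path has about $kT$ steps. Yet the path visits only about $2k$ distinct states. This suggests asking how cheaply an arbitrary chain can be simulated in terms of the size $R$ of its range.

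Replacing a stay in a finite set by one draw from its exit distribution is a well-known idea. In kinetic Monte Carlo it underlies the methods of Novotny (1995) and Athènes and Bulatov (2014), and there are variants that choose the sets during the run (Béland et al. 2011; arXiv:2612.07833). If the visited rows have $M$ entries in total, solving on all visited states after each new one costs $\tilde O(RM)$, even with the nearly linear solvers of Cohen et al. (2018). We know of no better bound for general chains. Kelner and Mądry (2009) shortcut the walk on a known undirected graph with $n$ vertices and $m$ edges, and sample its first-entrance tree in $\tilde O(m\sqrt n)$ time. Almost linear tree samplers are now available for undirected graphs (Schild 2018) and Eulerian graphs (arXiv:2612.48814). They read the entire graph and do not return the order of first visits. Recent local PageRank algorithms combine exploration with linear solves on undirected graphs (Li et al. 2026), and return a truncated solution vector.

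In this work, we reduce the cost from $RM$ to $(M+R\sqrt M)M^{\alpha}$, up to logarithmic factors, for every killed chain with finite rows. The algorithm reads only the rows of visited states. Each state learns its own truncation set from the loops that the trajectory makes through it. A sparse random set of states is occasionally connected directly to the unexplored region. The algorithm also returns conditional expectations of all visit counts. It therefore estimates a Q-value with the accuracy of $N$ replications at a cost determined by the union of their ranges.

Section 2 gives the setting. Section 3 presents the algorithm and the main theorem. Section 4 treats policy evaluation and local policy iteration. Section 5 gives the lower bound, and Section 6 concludes. All proofs are in Appendix A.

## 2 PROBLEM SETTING FOR SIMULATION WITH ROW ACCESS

Let $S$ be countable, and let $K$ be a substochastic matrix on $S$ with finitely many nonzero entries per row. The missing mass in each row leads to a cemetery state $\partial$. Let $(X_j:j\ge0)$ be the corresponding chain and $\zeta=\min\{j:X_j=\partial\}$. We assume that a number $H\ge2$ is known with

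$$\mathbb E_s\zeta\le H\qquad\text{for all }s\in S. \tag{1}$$

A query at $s$ returns the nonzero entries of $K(s,\cdot)$. Its cost $d(s)$ is one plus their number, and we write $\operatorname{vol}(W)=\sum_{s\in W}d(s)$. Real arithmetic, comparisons of state labels, and uniform random numbers have unit cost.

The *range* is $\mathcal R=\{X_j:j<\zeta\}$. Put

$$R=|\mathcal R|,\qquad M=\operatorname{vol}(\mathcal R),\qquad \ell(y)=\#\{j:X_j=y\}\quad(y\in S).$$

The *discovery sequence* lists, in order, the transitions $(X_{j-1},X_j)$ by which a state is entered for the first time. It ends with the transition to $\partial$.

For finite $W\subseteq S$, let $K_W$ be the restriction of $K$ to $W$, and put $G_W=(I-K_W)^{-1}$ and $T_W=\min\{j:X_j\notin W\}$. For $u,s\in W$ and $y\notin W$, including $y=\partial$,

$$\mathbb P_u(X_{T_W-1}=s,\ X_{T_W}=y)=G_W(u,s)K(s,y). \tag{2}$$

We call this distribution the *table* $(u,W)$, and we call $u$ its *owner*. It has at most $\operatorname{vol}(W)$ entries. A *jump* draws $(s,y)$ from the table and moves from $u$ to $y$. Tables are computed with the following result.

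**Fact 1** (Cohen et al. 2016; Cohen et al. 2018; see also Theorem 2 of Ahmadinejad et al. 2019). Given the rows of $W$, a vector $b$ and $\delta\in(0,1/2)$, one can compute $G_Wb$ or $G_W^{\top}b$ with $\ell^1$ error at most $\delta\|b\|_1$. The number of operations is at most $\operatorname{vol}(W)\log^{O(1)}(H\operatorname{vol}(W)/\delta)$, both in expectation and with probability at least $1-\delta$.

These solvers apply because $I-K_W$ is row diagonally dominant, with $\|G_W\|_\infty\le H$ and $\|G_W\|_1\le H|W|$. They are randomized, and checking the residual and repeating gives the form stated here.

## 3 SELF-TRUNCATING COSIMLA

### 3.1 The Algorithm

Fix $\alpha>0$, and let $\eta\in(0,1/2)$ be the error tolerance. Constants may depend on $\alpha$ and on nothing else. All linear systems are solved with tolerance $\delta=(\eta/H)^{C_0}$.

Let $B$ be the set of states visited so far. The simulation proceeds in *attempts*. At the start of an attempt, let $n$ and $m$ be the least powers of two with $|B|\le n$ and $\operatorname{vol}(B)\le m$. Set

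$$L=\lceil3/\alpha\rceil,\qquad \rho=m^{1/(2L)},\qquad \Lambda=C_1\log(2mH),$$

$$F=C_2\,\rho^3(m+n\sqrt m)\log^{C_2}(2mH/\delta),$$

where $C_0,C_1,C_2$ are sufficiently large constants, chosen in this order.

In each attempt, every state of $B$ receives a fresh independent *level* in $\{0,\dots,L\}$, which is at least $k$ with probability $\rho^{-k}$. States of level $L$ are called *hubs*. Every state $u$ keeps a current table $(u,W_u)$. A state that is not a hub also keeps a *pool* $D_u\supseteq W_u$. To *initialize* $u$ is to draw its level, set $W_u=D_u=\{u\}$, and compute its table.

Suppose that the simulation is at a state $u$ of level $k<L$. Suppose also that it has jumped from $u$ earlier in this attempt, and that since the last such jump it has made no jump from a level above $k$. That jump and all later ones then form a *loop of $u$*, which has just closed.

There are three operations.

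- **Pay.** When a loop of $u$ closes, find the first table $(v,W)$ used on it that is not marked as copied to $u$. Tables owned by $u$ count as copied. If there is such a table, add $\rho^k$ to an account kept for the pair formed by $u$ and this table. If the account is now at least $\operatorname{vol}(W)$, replace $D_u$ by $D_u\cup W$ and mark the table as copied to $u$.
- **Rebuild.** For $s\in D_u$, compute $\hat h(s)$ within $1/16$ of $G_{D_u}(s,u)/G_{D_u}(u,u)$. This ratio is the probability of hitting $u$ from $s$ before leaving $D_u$. Set $W_u=\{s\in D_u:\hat h(s)\ge1/8\}$ and compute the new table.
- **Refresh.** For a hub $u$, set $W_u$ equal to the present set $B$ and compute the new table.

Rebuilding follows the schedule $i_0=0$, $i_{j+1}=i_j+1+\lfloor i_j/\Lambda\rfloor$.

**Algorithm 1: Self-Truncating COSIMLA**

```
   Input: initial state x, lifetime bound H, tolerance η
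1  u ← x; B ← {x}; query the row of x;
2  while u ≠ ∂ do
3      Start an attempt: set n, m, ρ, Λ, F, clear all accounts, marks
           and jump counters, and initialize every state of B;
4      while u ≠ ∂, |B| ≤ n and vol(B) ≤ m do
5          if u is a hub then
6              with probability 1/√m, Refresh u;
7          else
8              if a loop of u has just closed then Pay;
9              if the jump counter of u is one of i_1, i_2, ... then Rebuild u;
10         end
11         Draw (s,y) from the table (u,W_u); increase the jump counter of u;
12         if y ∉ B then record (s,y), and if y ≠ ∂ add y to B,
               query its row and initialize it;
13         u ← y;
14     end
15 end
   Output: the recorded transitions and the vector (3)
```

An attempt is interrupted once it has used $F$ operations, not counting row queries. The next attempt starts from the current state and the current set $B$. Lines 11–13 are never interrupted, so a drawn jump is always carried out.

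For each table $(u,W)$ used in any attempt, let $c_{u,W}(s)$ count the draws from it whose first coordinate was $s$. The second output is a numerical evaluation $\hat\ell\ge0$ of

$$\bar\ell(y)=\sum_{(u,W):\,y\in W}G_W(u,y)\sum_{s:\,c_{u,W}(s)>0}G_W(y,s)\frac{c_{u,W}(s)}{G_W(u,s)}. \tag{3}$$

This takes one further linear solve per table.

### 3.2 Accuracy and Complexity

**Theorem 1** Fix $\alpha>0$ and assume (1). Algorithm 1 can be coupled with the chain $X$ started at $x$ so that, with probability at least $1-\eta$, all of the following hold.

1. It outputs the discovery sequence of $X$ and queries only the rows of $\mathcal R$.
2. Its vector satisfies $\|\hat\ell-\mathbb E[\ell\mid\mathcal G]\|_1\le\eta$, where $\mathcal G$ is a $\sigma$-field that determines the discovery sequence.
3. The number of operations is
$$O\!\left((M+R\sqrt M)\,M^{\alpha}\log^{O(1)}(H/\eta)\right).$$

**Remark 1** For rows of bounded length the cost is $R^{3/2+\alpha}$, up to logarithmic factors. When $M$ is of order $R^2$ or more, it is almost linear in the cost of reading the visited rows once. The length of the trajectory enters only through $\log H$.

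**Remark 2** If only $\mathbb E_x\zeta\le H$ is known, add killing with probability $\eta/H$ per step. This changes the path with probability at most $\eta$, and it gives (1) with $H/\eta$ in place of $H$.

**Remark 3** The proof has two parts. Below the top level, the set $W_u$ contains only states that are likely to reach $u$ before reaching a higher level. These sets overlap little, much like the clusters of Thorup and Zwick (2005), so they are cheap to learn. At the top level, refreshing is a stochastic form of path compression. We analyze it with a logarithmic potential in the spirit of Sleator and Tarjan (1985), with Green's functions in place of subtree sizes.

## 4 POLICY EVALUATION AND LOCAL POLICY ITERATION IN INFINITE STATE SPACES

Consider an MDP $(S,A,P,r)$ with $S$ countable, $A$ finite, $r\in[0,1]$, and finitely many successors for each state and action. Put $H_\gamma=1/(1-\gamma)$. For a stationary deterministic policy $\pi$, write $V^\pi$ and $Q^\pi$ for its value function and Q-function, and put $r^\pi(s)=r(s,\pi(s))$.

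### 4.1 Q-function Computing

We adapt the regenerative construction of Tang et al. (2024). Fix a pair $(x,a)$, a policy $\pi$, and a finite set $S_0\subseteq S$, possibly empty. A *replication* starts at a new state $z$ and moves according to $P(\cdot|x,a)$. From $s\notin S_0$ it moves according to $\gamma P(\cdot|s,\pi(s))$, and it ends with the remaining probability. It also ends immediately after visiting a state of $S_0$. Let $\mu(y)$ be its expected number of visits to $y\in S$. Then

$$Q^\pi(x,a)=r(x,a)+\gamma\sum_{y\notin S_0}\mu(y)r^\pi(y)+\gamma\sum_{y\in S_0}\mu(y)V^\pi(y). \tag{4}$$

Given $N\ge1$, form one chain by returning to $z$ with probability $1-1/N$ whenever a replication ends, and moving to $\partial$ otherwise. This chain satisfies (1) with $H=2NH_\gamma$. Run Algorithm 1 on it from $z$, independently $t$ times with tolerance $\eta'$. Let $\hat\ell$ be the sum of the output vectors, and set

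$$\hat\mu(y)=\hat\ell(y)/\hat\ell(z). \tag{5}$$

Let $M_{x,a}$ be the sum of the volumes of the $t$ ranges. If $p(s)$ is the probability that one replication visits $s$, a union bound gives $\mathbb EM_{x,a}\le t\,\mathcal V_N$, where

$$\mathcal V_N=\sum_s d(s)\min\{1,Np(s)\}=\min_{B}\Big\{\operatorname{vol}(B)+N\sum_{s\notin B}d(s)p(s)\Big\}. \tag{6}$$

The last expression charges once for each row inside a truncation set, and once per visiting replication for each row outside it. The algorithm does not need to know the minimizing set.

**Theorem 2** Take $S_0=\emptyset$, $t=\lceil C\log(H_\gamma/\eta)\rceil$ and $\eta'=\eta/(CtH_\gamma^2)$, with $C$ sufficiently large. Let $\hat Q$ be (4) with $\hat\mu$ in place of $\mu$, clipped to $[0,H_\gamma]$. Let $\sigma^2$ be the variance of the ordinary Monte Carlo estimator of $Q^\pi(x,a)$ from one replication. Then

$$\mathbb E\big(\hat Q-Q^\pi(x,a)\big)^2\le\frac{\sigma^2}{N}+\eta.$$

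With probability at least $1-\eta$, the cost is $O\big(M_{x,a}^{3/2+\alpha}\log^{O(1)}(NH_\gamma/\eta)\big)$.

**Remark 4** Suppose that $S=\mathbb Z_+^k$ for fixed $k$, that rows have bounded length, and that $p(s)\le CH_\gamma e^{-c|s|}$. Then $\mathcal V_N=O(\log^k(2NH_\gamma))$, so with any fixed confidence the cost is polylogarithmic in the horizon and the inverse accuracy. For the tree in Section 1, the same algorithm costs $(Nk)^{3/2+\alpha}$ up to logarithmic factors.

### 4.2 Local Policy Iteration

Local policy iteration (Tang et al. 2024) seeks the best policy among those that agree with a given $\pi_0$ outside $S_0$. Write $\tilde V$ and $\tilde Q$ for the value function and Q-function of that best policy. The measure $\mu=\mu_{x,a}$ in (4) is the same for all these policies, and $\mu(S_0)\le1$. Thus (4) defines a finite discounted MDP on $S_0$ with substochastic rows, and the exterior has to be simulated only once.

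**Algorithm 2: Local Policy Iteration with Self-Truncating COSIMLA**

```
   Input: policy π_0, finite set S_0, parameters N, t, η'
1  for (x,a) ∈ S_0 × A do
2      Compute the estimate (5) with π = π_0;
3      If its mass on S_0 exceeds 1, rescale that part to have mass 1;
4  end
5  Solve the finite MDP (4), with these estimates, by classical policy iteration;
   Output: the resulting policy, extended by π_0 outside S_0
```

**Theorem 3** Let $\varepsilon\in(0,1)$. Take $N=\lceil CH_\gamma^6/\varepsilon^2\rceil$, $t=\lceil C\log(|S_0||A|/\eta)\rceil$ and $\eta'=\eta/(2tN|S_0||A|)$, with $C$ sufficiently large. With probability at least $1-\eta$, the output $\hat\pi$ satisfies

$$V^{\hat\pi}(s)\ge\tilde V(s)-\varepsilon\qquad\text{for every }s\in S,$$

and lines 1–4 cost $O\big(\sum_{x,a}M_{x,a}^{3/2+\alpha}\log^{O(1)}(|S_0||A|H_\gamma/(\varepsilon\eta))\big)$.

## 5 A MATCHING LOWER BOUND FOR JUMP SCHEMES

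**Definition 1** A *jump scheme* is a randomized adaptive procedure that carries the chain from its initial state to $\partial$ by ordinary steps and by jumps. Each step or jump costs one. A table $(u,W)$ must be built before it is used, at cost $|W|$, and may then be reused. The scheme knows $K$ in advance, may use any finite set $W$, and pays nothing for other computation.

Algorithm 1 with exact tables is a jump scheme.

**Theorem 4** For every $w=2^k$ with $k\ge4$, there is a chain with two nonzero entries per row, $H=w^3$ and $\mathbb ER=O(w^2\log w)$, on which every jump scheme has expected cost at least

$$\frac{w^3}{8\log_2w}.$$

**Remark 5** No choice of truncation sets, and no faster linear solver, can therefore lower the exponent $3/2$ within this class. Theorem 4 says nothing about algorithms outside the class.

## 6 CONCLUSION

The discovery sequence of any killed Markov chain with short rows can be sampled at a cost of about the $3/2$ power of its range, with only polylogarithmic dependence on its lifetime. This gives COSIMLA a rule for choosing its own truncation sets, with an exponent that is optimal among jump schemes. It also gives cost guarantees for policy evaluation and local policy iteration in infinite state spaces. The bounds count real arithmetic operations and hide large powers of logarithms, and we have not tested the algorithm numerically.

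## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

We first study the *ideal run*. It performs all the computations of Algorithm 1, but it reads each jump from the path $X$ instead of sampling from the computed table. The levels, the coins and the solver's random numbers are independent of $X$. By the strong Markov property, each jump has the exact law (2) given the past. Every table set is contained in $B$, so no first visit is skipped. Hence the ideal run returns the discovery sequence of $X$.

Fix an attempt and condition on everything before it. Restart time at zero, and ignore the limit $F$ for now. For the analysis, assign levels to all of $S$ in advance, and let $\Gamma_k$ be the set of states of level at least $k$. Given the levels, define for each $u$ of level $k<L$

$$h_u(s)=\mathbb P_s(X\text{ hits }u\text{ before }\Gamma_{k+1}\cup\{\partial\}),\qquad C_u=\{s:h_u(s)\ge1/16\}.$$

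Hitting times include time zero. Throughout the attempt,

$$u\in W_u\subseteq D_u\subseteq B\setminus\Gamma_{k+1}\qquad\text{and}\qquad W_u\subseteq C_u. \tag{7}$$

The first assertion follows by induction, because a loop of $u$ uses only tables whose owners have level at most $k$. For the second, $\hat h(s)\ge1/8$ implies that the chain from $s$ hits $u$ before leaving $D_u$ with probability at least $1/16$. By (7), a jump from level $k<L$ never skips a visit to $\Gamma_{k+1}$.

Call a jump *regular* if the following conditions hold when its iteration begins.

- (R1) At most $16H$ steps of $X$ have elapsed.
- (R2) For each $k<L$, every time interval of the path so far that avoids $\Gamma_{k+1}$ contains at most $\rho\Lambda$ distinct states of level $k$.
- (R3) For each $k<L$ and $s\in B$, we have $\sum_{u\text{ of level }k}h_u(s)\le\rho\Lambda$.

Once a condition fails, it fails for the rest of the attempt. Let $J_k$ be the number of regular jumps from states of level $k$. By (R1), $J_k\le16H+1$.

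**Lemma 1** With probability at least $3/4$, all jumps of the attempt are regular.

*Proof.* By Markov's inequality, (R1) fails with probability at most $1/16$.

Fix any path, independent of the levels. Let $Z$ be the number of distinct states of level $k$ that it visits before hitting $\Gamma_{k+1}$. Each distinct state of $\Gamma_k$ belongs to $\Gamma_{k+1}$ independently with probability $1/\rho$. Hence $\mathbb P(Z>a)\le e^{-a/\rho}$ for $a\ge0$. A union bound over $k$ and over starting times shows that (R2) fails before (R1) does with probability at most $L(16H+1)e^{-\Lambda}$.

The same tail bound gives $\mathbb Ee^{Z/(2\rho)}\le2$. The sum in (R3) is the conditional expectation of $Z$ given the levels, for an independent chain started at $s$. By Jensen's and Markov's inequalities, it exceeds $\rho\Lambda$ with probability at most $2e^{-\Lambda/2}$. Only the first $n$ explored states are relevant, and they are independent of the levels. So (R3) fails with probability at most $2nLe^{-\Lambda/2}$. Since $n\le m$, a large $C_1$ completes the proof. □

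**Lemma 2** $\mathbb EJ_L=O(n\log H)$.

*Proof.* Put $p=\rho^{-L}=m^{-1/2}$. This is both the probability of being a hub and the probability of a refresh.

*The hub chain.* Freeze the family $(W_v)_{v\in\Gamma_L}$, with $W_v=\{v\}$ for unexplored hubs. A *hub step* from $v$ runs $X$ until it leaves $W_v$, and then until it is in $\Gamma_L\cup\{\partial\}$. The second part may be empty. Let $\Phi$ be the resulting substochastic kernel on $\Gamma_L$, and let $g=\sum_{j\ge0}\Phi^j$, with $g(\partial,\cdot)=0$. Then

$$g(v,s)\le g(s,s)\qquad\text{and}\qquad 1\le g(s,s)\le H.$$

*The effect of one refresh.* Let $u\in B$ be a hub. Let $q(s)$ be the probability that a hub step from $u$ ends at $s$ and stays in $B$ throughout, including its endpoint. Let $\Phi'$ and $g'$ correspond to replacing $W_u$ by $B$. We claim that

$$g'(u,s)\le g(u,s)-g(u,u)q(s)\qquad\text{for every hub }s. \tag{8}$$

Run the old hub chain from $u$, and let $\tau\ge1$ be the index of the first hub step during which $X$ leaves $B$. This step starts at some $v\in B$, and $W_v\subseteq B$. It therefore ends at the first visit to $\Gamma_L\cup\{\partial\}$ at or after $T_B$. So its endpoint has law $\Phi'(u,\cdot)$.

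Let $a(s)$ be the expected number of the steps $1,\dots,\tau-1$ that end at $s$. Then

$$g(v,s)=\mathbf 1\{v=s\}+\mathbf 1\{v=u\}a(s)+(\Phi'g)(v,s).$$

Iterate this identity. The remainder vanishes because $g$ is bounded and the chain is eventually killed. We obtain $g(u,s)=g'(u,s)+g'(u,u)a(s)$. In particular, $g(u,u)=g'(u,u)(1+a(u))$. The expected number of the steps $1,\dots,\tau$ that start at $u$ is $1+a(u)$, so $a(s)\ge(1+a(u))q(s)$. This proves (8).

*The potential.* Let $Y_0$ be the first state of $X$ in $\Gamma_L\cup\{\partial\}$. If the attempt makes a regular jump from $Y_i$, update the family according to line 6, and otherwise leave it unchanged. Then obtain $Y_{i+1}$ by a hub step. By (7), the regular hub jumps start precisely at $Y_0,\dots,Y_{J_L-1}$.

Let $\mathcal F_i$ contain all levels and the history up to arrival at $Y_i$, before the coin is tossed. The event $\{i<J_L\}$ belongs to $\mathcal F_i$. Let $g_i,q_i,B_i$ be the values of $g,q,B$ at that moment, with $u=Y_i$. For a hub $s$ define

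$$\Psi_i(s)=\log\big(1+g_i(Y_i,s)\big)\in[0,\log(1+H)].$$

A hub step does not increase $\Psi_i(s)$ in conditional expectation, because $\Phi g\le g$ and the logarithm is concave. By (8), a refresh decreases it by at least

$$\frac{g_i(Y_i,Y_i)q_i(s)}{1+g_i(Y_i,s)}\ge\frac{g_i(Y_i,Y_i)q_i(s)}{2g_i(s,s)}.$$

Therefore

$$\mathbb E[\Psi_{i+1}(s)\mid\mathcal F_i]\le\Psi_i(s)-\frac p2\,\mathbf 1\{i<J_L\}\,q_i(s)\frac{g_i(Y_i,Y_i)}{g_i(s,s)}.$$

We have $q_i(s)=0$ unless $s\in B_i$. Sum the inequality starting from the first index $i<J_L$ with $s\in B_i$, if there is one, and then sum over $s$. The expected number of hubs among the first $n$ explored states is at most $pn$. Hence

$$\mathbb E\sum_{i<J_L}\sum_sq_i(s)\frac{g_i(Y_i,Y_i)}{g_i(s,s)}\le2n\log(1+H). \tag{9}$$

*Counting the steps.* Call the step from $Y_i$, $i<J_L$, *quiet* if it stays in $B_i$. A step that follows a refresh is never quiet. Thus a quiet step has $g_{i+1}=g_i$, and the conditional probability of a quiet step to $s$ is $(1-p)q_i(s)$. With $\phi_i=\log g_i(Y_i,Y_i)\in[0,\log H]$, inequality (9) gives

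$$\mathbb E\sum_{i<J_L,\ i\text{ quiet}}e^{\phi_i-\phi_{i+1}}\le2n\log(1+H).$$

A step that is not quiet discovers a state or reaches $\partial$, so there are at most $n$ such steps. The quiet steps form at most $n+1$ stretches. Apply $e^a\ge1+a$ and telescope along each stretch. This yields

$$\mathbb EJ_L\le n+(n+1)\log H+2n\log(1+H).\qquad\square$$

**Lemma 3** For $k<L$,

$$\mathbb EJ_k=O\Big(\rho\Lambda\sum_{j>k}\mathbb EJ_j+\rho\Lambda^3n+\rho^{2-k}\Lambda^4m\Big).$$

*Proof.* Split the regular jumps from levels at most $k$ into maximal consecutive *runs*. There are at most $1+\sum_{j>k}J_j$ runs. By (7) and (R2), the jumps of one run start from at most $\rho\Lambda$ distinct states of level $k$. Each regular jump from level $k$ is either the first from its state in its run, or immediately follows the closing of a loop. Hence

$$J_k\le\rho\Lambda\Big(1+\sum_{j>k}J_j\Big)+\#\{\text{loops}\}. \tag{10}$$

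Here we count loops of level-$k$ states that close at a regular jump. Distinct loops have distinct opening jumps, and these jumps are regular. We divide the loops of $u$ into three classes.

*Stray loops.* These are the loops during which $X$ leaves $C_u$. After first leaving $C_u$, the chain must hit $u$ before $\Gamma_{k+1}$. By the strong Markov property, a given jump opens a stray loop with conditional probability at most $1/16$. The expected number of stray loops is at most $\mathbb EJ_k/16$.

*Paid loops.* These are the loops that are not stray and on whose closing an account is increased. The owner $v$ of the table concerned is visited on the loop, so $v\in C_u$.

Let $B$ be the explored set when the last regular jump begins. By (R3), each state of $B$ lies in at most $16\rho\Lambda$ sets $C_u$ with $u$ of any given level. Consequently,

$$\sum_{v\in B\setminus\Gamma_L}\operatorname{vol}(C_v\cap B)\le16L\rho\Lambda m.$$

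By (R1) and the schedule, each $v\notin\Gamma_L$ owns $O(\Lambda^2)$ tables. By (7), their sets lie in $C_v\cap B$. The account for $u$ and $(v,W)$ receives at most $1+\rho^{-k}\operatorname{vol}(W)$ payments. The number of paid loops is therefore at most

$$16\rho\Lambda\cdot O(\Lambda^2)\sum_{v\in B\setminus\Gamma_L}\big(1+\rho^{-k}\operatorname{vol}(C_v\cap B)\big)=O\big(\rho\Lambda^3n+\rho^{2-k}\Lambda^4m\big).$$

*Covered loops.* On each remaining loop, all tables have already been copied to $u$. The pool $D_u$ and its marks do not change while the loop is open. So $X$ leaves $W_u$ and then returns to $u$ without leaving $D_u$. Let $\beta$ be the conditional probability of this event at the opening jump. Splitting the visits to $u$ at time $T_{W_u}$ gives

$$G_{D_u}(u,u)=G_{W_u}(u,u)+\beta\,G_{D_u}(u,u). \tag{11}$$

Initially $\beta=0$. Immediately after a rebuild, $\beta\le3/16$, because from each state of $D_u\setminus W_u$ the chain hits $u$ before leaving $D_u$ with probability at most $3/16$.

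Call a jump *late* if $\beta>1/2$. Divide the jumps from $u$ into blocks, starting a new block at each rebuild. The set $W_u$ is constant within a block. By (11), if a block contains a late jump, then $G_{D_u}(u,u)$ grows within the block by a factor greater than $2\cdot13/16>3/2$. This quantity is nondecreasing and lies in $[1,H]$. So at most $b=\log_{3/2}H$ blocks contain late jumps.

If $u$ makes $J(u)$ regular jumps, each block contains at most $1+J(u)/\Lambda$ of them. We may assume $\Lambda\ge16b$. Summing over $u$, there are at most $nb+J_k/16$ regular late jumps from level $k$. Every other jump opens a covered loop with conditional probability at most $1/2$. The expected number of covered loops is thus at most $nb+\frac9{16}\mathbb EJ_k$.

Insert the three bounds in (10). The coefficient of $\mathbb EJ_k$ on the right is $10/16$, and $\mathbb EJ_k$ is finite. Rearranging proves the lemma. □

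**The cost of an attempt.** Multiply Lemma 3 by $\rho^k$, and use $\rho^{k+1}\le\rho^j\le\sqrt m$ for $k<j\le L$. Downward induction from Lemma 2 gives

$$\mathbb E\,\Theta\le\Lambda^{O(1)}\big(n\sqrt m+\rho^2m\big),\qquad\text{where }\Theta=\sum_{k=0}^L\rho^kJ_k. \tag{12}$$

Store sets, accounts and marks in balanced search trees, and sample from tables by binary search. Keep a list of the jumps, together with the index of the latest jump from each state and from each level. Up to factors $\log^{O(1)}(2mH/\delta)$, the regular iterations have the following costs.

- Initialization costs $m$. We count the initialization of a state that exceeds the budget with its row query.
- Drawing jumps and detecting loops cost $\sum_kJ_k\le\Theta$.
- Scanning loops costs $\rho\,\Theta$, since by (R2) a jump lies on at most $L\rho\Lambda$ of the counted loops.
- Copying costs $\Theta$, since the volume copied is at most the total amount paid.
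- Rebuilding costs $m+\mathbb E\Theta$ in expectation. Each state is rebuilt $O(\Lambda^2)$ times, and $\sum_u\operatorname{vol}(D_u)\le m+\Theta$.
- Refreshing costs $m\cdot m^{-1/2}\,\mathbb EJ_L\le\mathbb E\Theta$ in expectation.

By (12), the expected total is at most $F/4$ when $C_2$ is large. Markov's inequality and Lemma 1 show that an attempt is interrupted with conditional probability at most $1/2$.

**The total cost.** An uninterrupted attempt reaches $\partial$ or increases $n$ or $m$. Since $n\le2R$ and $m\le2M$, there are $O(\log(2M))$ different pairs $(n,m)$. The $i$th pair is used for more than $i+\lceil\log_2(8/\eta)\rceil$ attempts with probability at most $2^{-i}\eta/8$. So with probability at least $1-\eta/8$ there are $O(\log^2(2M/\eta))$ attempts. The row queries cost $M$ in total. Finally $\rho^3\le m^{\alpha/2}$, and powers of $\log(2M)$ are $O(M^{\alpha/2})$. This gives the bound in part 3 for the ideal run, apart from the evaluation of (3).

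**Visit counts.** Let $\mathcal G$ be generated by the auxiliary randomness and the jumps of the ideal run. The algorithm sees a skipped path segment only through its exit transition. Given $\mathcal G$, that segment is therefore distributed as the chain from $u$, stopped at $T_W$ and conditioned on this transition. If the transition is $(s,s')$, the Markov property shows that the expected number of visits to $y\in W$ in the segment is

$$\frac{G_W(u,y)G_W(y,s)K(s,s')}{G_W(u,s)K(s,s')}.$$

Summing over jumps gives $\bar\ell=\mathbb E[\ell\mid\mathcal G]$.

**Numerical errors.** After negative entries are set to zero and the rest normalized, a computed table is within $\delta$ of (2) in total variation. The ideal run makes at most $\zeta$ jumps. Coupling the actual and ideal runs jump by jump, they differ with probability at most $\delta H$.

Put $U=8H/\eta$ and $\theta=\eta/(8U^2)$. Except with probability $\eta/8$, we have $\zeta\le U$. In that case there are at most $U$ jumps, and every table set has at most $U$ states. A jump from a set of at most $U$ states selects an $s$ with $G_W(u,s)<\theta$ with probability at most $U\theta$. Hence, except with further probability $\eta/8$, all denominators in (3) are at least $\theta$.

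The numbers of terms in (3), the Green's function entries and the reciprocals of the denominators are then bounded by fixed powers of $H/\eta$. Solving with tolerance $\delta$ evaluates (3) with $\ell^1$ error $\delta(H/\eta)^{O(1)}$, which is at most $\eta$ when $C_0$ is large. Except with probability $U\delta$, all these solves meet the cost bound of Fact 1. Their total cost is then within logarithmic factors of the work already spent on building the tables.

The failure probabilities sum to less than $\eta$. This completes the proof. □

### A.2 Proof of Theorem 2

We allow a general $S_0$ at first, for use in Section A.3. Let $f=r^\pi$ outside $S_0$, let $f=V^\pi$ on $S_0$, and let $f(z)=0$. Let $Z$ be the sum of $f$ along one replication. Then $0\le f\le H_\gamma$, and $\kappa=\mathbb EZ=\mu f$ lies in $[0,H_\gamma]$.

In one run, the number $\nu=\ell(z)$ of replications is geometric on $\{1,2,\dots\}$ with mean $N$. It is independent of their rewards $Z_1,Z_2,\dots$, and

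$$\ell f-\kappa\,\ell(z)=\sum_{i\le\nu}(Z_i-\kappa). \tag{13}$$

This variable has mean zero and variance $N\operatorname{Var}Z$.

Let $\bar\ell$ now be the sum of the $t$ independent vectors $\mathbb E[\ell\mid\mathcal G]$, and put $\Delta=\bar\ell f-\kappa\,\bar\ell(z)$. Jensen's inequality gives $\mathbb E\Delta^2\le tN\operatorname{Var}Z$. Also,

$$\mathbb Ee^{-\nu/N}=\frac1{1+N(e^{1/N}-1)}\le\frac12.$$

By Jensen's and Markov's inequalities, $\mathbb P(\bar\ell(z)<tN/2)\le(\sqrt e/2)^t$.

Suppose that $\bar\ell(z)\ge tN/2$ and that the conclusions of Theorem 1 hold in all $t$ runs. This fails with probability at most $t\eta'+(\sqrt e/2)^t$. Then $\|\hat\ell-\bar\ell\|_1\le t\eta'$ and $\hat\ell(z)\ge tN/4$, so

$$|\hat\mu f-\mu f|\le\frac{4|\Delta|}{tN}+4\eta'H_\gamma. \tag{14}$$

Now take $S_0=\emptyset$, so that $\sigma^2=\gamma^2\operatorname{Var}Z$. Clipping cannot increase the error, and it bounds the error by $H_\gamma$. Therefore

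$$\mathbb E(\hat Q-Q^\pi(x,a))^2\le\frac{32\sigma^2}{tN}+32(\eta'H_\gamma)^2+H_\gamma^2\big(t\eta'+(\sqrt e/2)^t\big).$$

For large $C$ this is at most $\sigma^2/N+\eta$. The cost bound follows by summing Theorem 1 over the runs and using $R\le M$. □

### A.3 Proof of Theorem 3

Fix $(x,a)$, and use the notation of Section A.2 with $\pi$ equal to the locally optimal policy. Thus $f=\tilde V$ on $S_0$.

A replication visits more than $j$ states of $S\setminus S_0$, counted with multiplicity, with probability at most $\gamma^j$. Hence $Z/H_\gamma$ is nonnegative and stochastically dominated by $2$ plus a standard exponential variable. So there is an absolute constant $c>0$ such that

$$\mathbb Ee^{\lambda(Z-\kappa)}\le1+\frac1{2N}\qquad\text{for }\lambda=\pm\frac{c}{H_\gamma\sqrt N}.$$

We have $\mathbb E(1+\frac1{2N})^\nu=\frac{2N+1}{N+1}\le2$. By (13), Jensen's inequality and the independence of the runs, $\mathbb Ee^{\lambda\Delta}\le2^t$. It follows that

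$$\mathbb P\big(|\Delta|>2tH_\gamma\sqrt N/c\big)\le2e^{-t}.$$

On every path $\ell(S_0)\le\ell(z)$, so the same inequality holds for $\bar\ell$. On the event used for (14), line 3 of Algorithm 2 therefore changes $\hat\mu f$ by at most $4\eta'H_\gamma$. A union bound shows that, with probability at least $1-\eta$, all runs satisfy Theorem 1 and

$$\max_{x,a}|\hat\mu_{x,a}f-\mu_{x,a}f|\le C'H_\gamma/\sqrt N,$$

where $C'$ is an absolute constant.

Let $\hat Q$ be the optimal Q-function of the estimated finite MDP. Its Bellman operator is a $\gamma$-contraction, and by (4) it moves $\tilde Q$ by at most $C'H_\gamma/\sqrt N$. Hence $|\hat Q-\tilde Q|\le C'H_\gamma^2/\sqrt N$ on $S_0\times A$.

The policy $\hat\pi$ is greedy for $\hat Q$. So $\tilde V(s)-\tilde Q(s,\hat\pi(s))$ is at most $2C'H_\gamma^2/\sqrt N$ on $S_0$, and it is zero outside $S_0$. Summing these discounted losses along a trajectory of $\hat\pi$ gives

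$$\tilde V-V^{\hat\pi}\le2C'H_\gamma^3/\sqrt N\le\varepsilon.$$

The cost bound follows from Theorem 1. □

### A.4 Proof of Theorem 4

Arrange layers $0,\dots,w-1$ in a cycle. Layer $i$ consists of all binary strings of length $\lambda_i$, where $\lambda_i=k+i$ for $0\le i\le3k$ and $\lambda_i=k$ otherwise. At each step, the chain is killed with probability $w^{-3}$. Otherwise it appends a fair bit, moves to the next layer, and keeps as many of the most recent bits as that layer allows. It starts in layer $0$.

We have $\mathbb E\zeta=w^3$. The layers with strings of length $k$ contain at most $w^2$ states in total, and each circuit visits $3k$ other states. Hence $R\le w^2+3k\lceil\zeta/w\rceil$, and $\mathbb ER=O(w^2\log w)$.

From any initial state, after $4k\le w$ or more steps a surviving chain is uniform on its layer. Every layer has at least $w$ states. We draw two consequences.

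First, from any initial state, the expected number of visits to a given state is at most

$$1+\frac1w(1+w^2)\le w+2. \tag{15}$$

Second, for every table $(u,W)$,

$$\mathbb E_uT_W\le8k+4|W|/w. \tag{16}$$

If $|W|>w^4/2$, this follows from $T_W\le\zeta$. Otherwise, divide time into blocks of $2w$ steps. Whatever its starting state, a block spends at most $4k+2|W|/w$ steps in $W$ in expectation. Unless it is killed, the chain also visits a uniform state of layer $3k$ during the block. That layer has $w^4$ states, so the chain leaves $W$ within the block with probability at least $1/2$. The expected number of blocks begun before $T_W$ is at most two, which proves (16).

Realize the scheme on a path of $X$, so that the durations of its moves add up to $\zeta$. An ordinary step has duration one, and (16) bounds the conditional expected duration of a jump. Each use of a table $(u,W)$ occurs at a different visit to $u$. By (15), conditionally on the history when the table is built, it is used at most $w+2$ times in expectation. Therefore

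$$w^3=\mathbb E\zeta\le8k\,\mathbb E[\text{number of moves}]+\frac{4(w+2)}{w}\,\mathbb E\sum_{\text{tables built}}|W|\le8k\,\mathbb E[\text{cost}].$$

This completes the proof. □

## REFERENCES

Ahmadinejad, A., A. Jambulapati, A. Saberi, and A. Sidford. 2019. "Perron-Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications". In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1810.02348.

arXiv:2612.07833. "Subnetwork Sweeping of Continuous-Time Markov Chains". Preprint.

arXiv:2612.48814. "Sampling Directed Eulerian Tours in $\tilde O(m)$ Time". Preprint.

Athènes, M. and V. V. Bulatov. 2014. "Path Factorization Approach to Stochastic Simulations". *Physical Review Letters* 113:230601.

Béland, L. K., P. Brommer, F. El-Mellouhi, J.-F. Joly, and N. Mousseau. 2011. "Kinetic Activation-Relaxation Technique". *Physical Review E* 84:046704.

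Cohen, M. B., J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. 2018. "Solving Directed Laplacian Systems in Nearly-Linear Time through Sparse LU Factorizations". In *IEEE Symposium on Foundations of Computer Science*. arXiv:1811.10722.

Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. 2016. "Faster Algorithms for Computing the Stationary Distribution, Simulating Random Walks, and More". In *IEEE Symposium on Foundations of Computer Science*.

Glynn, P. W. and Z. Zheng. 2023. "COSIMLA with General Regeneration Set to Compute Markov Chain Stationary Expectations". In *2023 Winter Simulation Conference*, 469–479.

Kelner, J. A. and A. Mądry. 2009. "Faster Generation of Random Spanning Trees". In *IEEE Symposium on Foundations of Computer Science*. arXiv:0908.1448.

Li, R.-H., Q. Xu, Y. Yang, and J. Zhou. 2026. "Nearly Optimal Personalized PageRank Computation". arXiv:2610.06959.

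Novotny, M. A. 1995. "Monte Carlo Algorithms with Absorbing Markov Chains: Fast Local Algorithms for Slow Dynamics". *Physical Review Letters* 74:1–5.

Schild, A. 2018. "An Almost-Linear Time Algorithm for Uniform Random Spanning Tree Generation". In *ACM Symposium on Theory of Computing*.

Sleator, D. D. and R. E. Tarjan. 1985. "Self-Adjusting Binary Search Trees". *Journal of the ACM* 32(3):652–686.

Tang, Y., P. W. Glynn, and Z. Zheng. 2024. "Using COSIMLA within Policy Iteration for MDPs with Large State Spaces". In *2024 Winter Simulation Conference*.

Thorup, M. and U. Zwick. 2005. "Approximate Distance Oracles". *Journal of the ACM* 52(1):1–24.

Zheng, Z., A. Infanger, and P. W. Glynn. 2022. "Combining Numerical Linear Algebra with Simulation to Compute Stationary Distributions". In *2022 Winter Simulation Conference*, 2342–2353.
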